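# On the Worst-Case Lattice Hardness of Quantifying the Anonymity of Structure-Attribute Graph Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ji et al. quantified the anonymity of *Structure-Attribute Graph* (SAG) data from its attributes and proposed the attack De-SAG. We show how far both contributions can be extended to arbitrary data. Fix the rates at which links are deleted and attributes are perturbed, excluding rates that erase all links or leave no effective noise. Our contributions are as follows. (i) We reduce the gap shortest vector problem in dimension $d$, with factor $\sqrt{d/\ln d}$, to deciding whether the normalized posterior entropy of an $n$-user SAG is at most $1/\ln n$ or at least $1-\varepsilon$, for any fixed $\varepsilon>0$. At most one binary attribute is needed. If this lattice problem has no randomized polynomial-time algorithm, then no efficient estimator beats the constant answer $1/2$ by a fixed margin in the worst case. The estimation problem has statistical zero-knowledge proofs, so it is not NP-hard under many-one reductions unless the polynomial hierarchy collapses. (ii) Under the same lattice assumption, no efficient attack beats random guessing by a factor $n^\varepsilon$ on all graphs whose anonymity is at most $1/\ln n$.

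**Index Terms**—Anonymity analysis; de-anonymization; SAG data; lattices; lower bounds

## 1 Introduction

Before releasing a social graph, its owner typically removes the names, deletes some links, and perturbs the user profiles. The owner would then like to know how anonymous the users are.

Ji et al. [1] measure this by the average entropy of a user's identity, normalized to $[0,1]$. Treating the user-attribute links as independent, they bound this quantity in terms of the number of users, the number and density of attributes, and the noise rates. Their attack, De-SAG, keeps the $t$ closest candidates by attributes and chooses among them by structure. As future work, they propose to analyze structure and attributes simultaneously and to allow correlated attributes.

The natural goal of this program is a method that takes any SAG and reports its anonymity, together with an attack that succeeds whenever the anonymity is low. This raises a question: *can either task be done efficiently, even very roughly?*

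Let GapSVP be the problem of approximating the length of a shortest nonzero vector of a $d$-dimensional lattice within $\sqrt{d/\ln d}$. No polynomial-time algorithm is known for any polynomial factor, and lattice cryptography relies on the hardness of larger factors than this one [2]. Call the noise rates *degenerate* if they erase every link, or if they keep every link and make the attributes either exact or useless. Our contributions are the following.

1) For all fixed nondegenerate rates, we reduce GapSVP to distinguishing anonymity at most $1/\ln n$ from anonymity at least $1-\varepsilon$ (Theorems 2 and 3). The graphs have at most one attribute, and their components have at most $n^\varepsilon$ users. For degenerate rates, anonymity can be estimated in polynomial or quasi-polynomial time (Theorem 1). For all rates, the problem lies in the class SZK of problems with statistical zero-knowledge proofs (Theorem 4).

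2) For nondegenerate rates, and unless GapSVP is in BPP, no polynomial-time attack beats random guessing by a factor $n^\varepsilon$ on all graphs of anonymity at most $1/\ln n$ (Theorem 5). This holds even if the attack knows the raw graph and may output lists of candidates.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 treats the estimation of anonymity, and Section 5 treats attacks. Section 6 concludes.

## 2 Related Work

### 2.1 De-anonymization Attacks

Narayanan and Shmatikov [3] showed that large social graphs can be de-anonymized from structure. De-SAG [1] adds attributes to attacks of this kind. For correlated Erdős–Rényi graphs, there is evidence that efficient methods fall short of unbounded ones [4], [5]. That evidence rests on the low-degree conjecture.

### 2.2 De-anonymizability Analysis

The entropy measure in [1] follows Nilizadeh et al. [6]. Sharp or nearly sharp recovery conditions are now known for random databases [7], random attributed graphs [8], [9], and partial recovery of Erdős–Rényi graphs [10]. These results concern specific generative models. They do not evaluate an arbitrary given dataset.

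### 2.3 Hardness of Isomorphism and Entropy Problems

The closest work on graphs is that of O'Donnell et al. [11], who proved that robust graph isomorphism is hard under Feige's random 3XOR hypothesis. Arvind et al. [12] proved NP-hardness results for approximate isomorphism. Both concern the best edge overlap of two graphs. Graphs with large overlap can remain easy to tell apart after noise, so overlap does not determine anonymity.

Comparing the entropies of arbitrary sampling circuits is SZK-complete [13]. Dvir et al. [14] studied the same problem for low-degree polynomial maps, and Chung et al. [15] studied the complexity of deciding how much noise smooths a lattice. In our problem the mechanism is fixed to independent noise followed by a shuffle. Only the dataset varies.

### 2.4 Remark

We borrow several ideas. Encoding linear equations as graph symmetries is due to Cai, Fürer, and Immerman [16], with a modular version by Torán [17]. Hiding a short lattice vector under noise is due to Goldreich and Goldwasser [18]. The use of coefficient parities follows [19], [20], and our amplification is the XOR lemma of Sahai and Vadhan [21]. The two outcomes of the reduction resemble the two modes of a lossy cryptosystem [22].

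Our contribution is to make the anonymization process itself, at any fixed nondegenerate rates, carry out this hiding for an arbitrary lattice. To our knowledge, no such hardness result was known for the anonymity of a randomly perturbed graph.

## 3 Data Model, Preliminaries, and Definitions

Table 1 lists the main symbols. Entropies are in nats unless stated otherwise.

**TABLE 1. Notations.**

| Notation | Description |
|---|---|
| $G,G',G''$ | raw, anonymized, and auxiliary SAGs |
| $n,N$ | numbers of users and attributes |
| $s,p,q$ | link retention, attribute retention, and false attribute rates |
| $\phi(i)$ | true identity of user $i$ of $G'$ |
| $\mathbb A(G)$ | anonymity |
| $d,b$ | dimension and bit length of a lattice instance |
| $Q,T$ | modulus and class size parameter |
| $M,k$ | number of blocks and users per block |

### 3.1 Data Model

As in [1], a SAG $G=(V,E,A,W)$ has $n\ge2$ users $V$, undirected links $E$, $N$ publicly named attributes $A$, and user-attribute links $W$. We regard $G$ as arbitrary and fixed.

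A *noisy copy* with rates $(s,p,q)$ keeps each link of $E$ with probability $s$. Each user reports each attribute with probability $p$ if the user holds it, and with probability $q$ otherwise. All choices are independent, and all rates are fixed rational constants.

The graph $G'$ is a noisy copy with rates $(s',p',q')$ whose users are relabeled uniformly at random. The graph $G''$ is an independent noisy copy with rates $(s'',p'',q'')$ that keeps the true names. The rates of $G'$ are *nondegenerate* if at least one of the following holds:

- **(A)** $s'>0$, $p'\ne q'$, and at least one of $p',q'$ lies in $(0,1)$;
- **(S)** $0<s'<1$.

### 3.2 De-anonymization

A *$t$-list attack* outputs at most $t$ candidates for each user of $G'$. Its *success rate* is the expected fraction of users $i$ whose list contains $\phi(i)$. An ordinary attack has $t=1$, and random guessing has success rate $t/n$. An attack that knows $G$ gains nothing from $G''$, which it could sample itself.

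### 3.3 Anonymity

In [1], anonymity is the normalized entropy of a scheme's mapping distribution. To obtain a property of the data, we use the posterior distribution, which minimizes expected logarithmic loss:

$$\mathbb A(G)=\frac1{n\ln n}\sum_{i=1}^n H(\phi(i)\mid G',G'')=\frac{H(\phi(1)\mid G')}{\ln n}. \tag{1}$$

The second equality uses symmetry and the independence of $G''$ from $(\phi,G')$. Our main theorem also bounds success rates directly, so its conclusion does not hinge on this choice.

For distributions $P,P'$, let $\mathrm{TV}(P,P')$ be their total variation distance, and let $\mathrm{BC}(P,P')=\sum_y\sqrt{P(y)P'(y)}$. We use four standard facts. BC is multiplicative over products. The Hellinger distance $\sqrt{1-\mathrm{BC}}$ is a metric. Its square is jointly convex. Finally, $\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2}$.

### 3.4 The Lattice Problem

An instance of GapSVP consists of a nonsingular $B\in\mathbb Z^{d\times d}$, with $d\ge2$, and an integer $r\ge1$. Put

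$$\lambda_1=\min_{z\in\mathbb Z^d\setminus\{0\}}\|Bz\|_2,\qquad \gamma=\sqrt{d/\ln d}.$$

The instance is YES if $\lambda_1\le r$, and NO if $\lambda_1>\gamma r$. Its bit length $b$ satisfies $b\ge d$, and all its numbers have absolute value below $2^b$. Complexity classes refer to promise problems.

## 4 Anonymity Analysis: From the Complexity Perspective

We first dispose of the degenerate rates. We then build the hard graphs under (A), and extend the result to (S).

### 4.1 Preliminary Analysis

The following observations are elementary. They locate the boundary of the lower bound.

**Theorem 1.** *(i) If $s'=0$, then $\mathbb A(G)$ can be estimated within $\delta+1/\ln n$ in randomized time polynomial in $n,N,1/\delta$, for arbitrary $W$. (ii) For all other degenerate rates, $\mathbb A(G)$ can be computed in quasi-polynomial time.*

*Proof.* (i) Let $Y_i$ be the reported attribute vector of user $i$ of $G'$, and let $H_0=H(\phi(1)\mid Y_1)$. Clearly $H(\phi(1)\mid G')\le H_0$. Given $\phi$, the $Y_i$ are independent and $Y_i$ depends only on $\phi(i)$. Thus $I(\phi;G')\le n(\ln n-H_0)$, and

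$$\sum_iH(\phi(i)\mid G')\ge H(\phi\mid G')\ge\ln n!-n(\ln n-H_0)\ge n(H_0-1).$$

Hence

$$H_0-1\le\mathbb A(G)\ln n\le H_0. \tag{2}$$

Given a sample of $Y_1$, Bayes' rule yields the posterior entropy of $\phi(1)$ in polynomial time. This entropy lies in $[0,\ln n]$ and has mean $H_0$, so $O(\delta^{-2})$ samples suffice.

(ii) Here $s'=1$, and either $p'=q'$ or $\{p',q'\}=\{0,1\}$. The posterior of $\phi(i)$ is uniform on an orbit of the automorphism group of $G$, where attributes are ignored in the first case and preserved in the second. Therefore $\mathbb A(G)=\sum_v\ln|\mathrm{orbit}(v)|/(n\ln n)$. The orbits can be found by $n^2$ isomorphism tests, each in quasi-polynomial time [23]. □

### 4.2 Construction of Hard Graphs

Our first lemma turns attribute noise of fixed rate into additive noise of adjustable width.

Let $Q\ge4$ be even, let $T\ge Q^4$, and let $1\le\sigma\le Q$, all integers. For $a\in\mathbb Z_Q$, write $|a|$ for the cyclic distance from $a$ to $0$. Put $\rho=\lfloor\sqrt{T/Q}/\sigma\rfloor$, so that

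$$\frac{\sqrt{T/Q}}{2\sigma}\le\rho\le\frac{\sqrt{T/Q}}{\sigma}.$$

A *dial* of width $\sigma$ and setting $\theta\in\mathbb Z_Q$ consists of $Q$ classes of $3T$ users, indexed by $\mathbb Z_Q$. In class $a$, exactly $T+\rho|a-\theta|$ users hold the attribute. This number lies in $[T,2T]$. Let $Y_a$ count the users of class $a$ who report the attribute, and let $P_\theta$ be the law of $(Y_a)_a$.

**Lemma 1.** *Fix $p\ne q$. The following hold for every integer $C$ that is large enough in terms of $p,q$ alone.*

*(i) If $p$ or $q$ lies in $(0,1)$, and $\Delta$ is an integer with $C\Delta^2/\sigma^2\le Q$, then*
$$\mathrm{BC}(P_\theta,P_{\theta+\Delta})\ge\exp(-C\Delta^2/\sigma^2).$$

*(ii) There are an estimator and a random variable $\zeta\ge0$, determined by the counts and $\theta$, with $\mathbb E\exp(2\zeta^2/C^2)\le2$ and the following property. For every $o\in\mathbb Z_Q$, if the classes are renumbered by $a\mapsto a+o$, the estimator returns a value within $\sigma\zeta$ of $\theta+o$.*

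*Proof.* (i) Choose $\nu\in\{p,q\}\cap(0,1)$. Let $u_y$ and $v_y$ be the mass functions of $\mathrm{Bin}(T,\nu)$ and $\mathrm{Bin}(T+1,\nu)$. Then

$$v_y=\nu u_{y-1}+(1-\nu)u_y,\qquad u_{y-1}-u_y=v_y\,\frac{y-(T+1)\nu}{(T+1)\nu(1-\nu)}.$$

Since $v_y\le(\sqrt{u_y}+\sqrt{u_{y-1}})^2$, we obtain

$$\sum_y(\sqrt{u_y}-\sqrt{u_{y-1}})^2\le\sum_y\frac{(u_y-u_{y-1})^2}{v_y}=\frac1{(T+1)\nu(1-\nu)}\le\frac CT .$$

So shifting $\mathrm{Bin}(T,\nu)$ by one moves it by squared Hellinger distance at most $C/(2T)$.

Now compare classes with $f$ and $f+1$ holders, where $T\le f<2T$. Each count is a $\mathrm{Bin}(T,\nu)$ variable plus an independent remainder, and the two remainders can be coupled to differ by at most one. By convexity, the same bound $C/(2T)$ applies.

Changing the setting by $\Delta$ changes the number of holders in each class by at most $\rho|\Delta|$. By the triangle inequality, each class therefore satisfies

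$$1-\mathrm{BC}\le\frac{C\rho^2\Delta^2}{2T}\le\frac{C\Delta^2}{2Q\sigma^2}\le\frac12 .$$

Use $1-x\ge e^{-2x}$ on $[0,1/2]$, and multiply over the $Q$ classes.

(ii) Let $\omega=\exp(2\pi\sqrt{-1}/Q)$ and $F=(q-p)^{-1}\sum_aY_a\omega^a$. The second difference of $a\mapsto|a|$ is $2$ at $0$, is $-2$ at $Q/2$, and vanishes elsewhere. Hence $\sum_a|a|\omega^a=-1/\sin^2(\pi/Q)$, and

$$\mathbb EF=\mu\omega^\theta,\qquad \mu=\frac{\rho}{\sin^2(\pi/Q)}\ge\frac{\rho Q^2}{\pi^2}.$$

The estimator returns a $\hat\theta$ minimizing $|F-\mu\omega^{\hat\theta}|$. Then $\mu|\omega^{\hat\theta}-\omega^\theta|\le2|F-\mathbb EF|$. Since $|\omega^a-1|\ge4|a|/Q$, this gives

$$|\hat\theta-\theta|\le\sigma\zeta,\qquad\text{where }\zeta=\frac{\pi^2|F-\mathbb EF|}{\sqrt{TQ}}.$$

Renumbering multiplies $F$ and $\mathbb EF$ by $\omega^o$, and leaves $\zeta$ unchanged.

The real and imaginary parts of $F$ are sums of $3TQ$ independent terms, each bounded by $1/|p-q|$. Hoeffding's inequality gives $\Pr(\zeta>x)\le4e^{-c_0x^2}$ with $c_0=c_0(p,q)>0$. Integrating this tail gives the moment bound for large $C$. □

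Fix a $C$ that is valid for the rates of both $G'$ and $G''$. Choose an integer $h$ with $4C\sqrt{\ln d}\le h\le8C\sqrt{\ln d}$.

A dial can represent only polynomially many values, whereas a lattice basis may have exponentially large entries. The next lemma removes this obstacle.

**Lemma 2.** *From $(B,r)$ one can compute in polynomial time a homogeneous system of integer linear equations. Each equation has at most three variables, and the absolute values of its coefficients sum to at most four. Each variable $w_j$ has an integer width $1\le\sigma_j\le b^{O(1)}$. There are $d$ designated coarse variables and $d$ designated parity variables, and the following hold.*

*(i) For a YES instance, some integer solution has an odd parity variable and satisfies $\sum_j(w_j/\sigma_j)^2\le h^2+2$.*

*(ii) For a NO instance, all parity variables are even in every integer solution that satisfies*
$$|w_j|\le2b\sigma_j\ \text{ for all }j,\qquad\sum_{j\text{ coarse}}(w_j/\sigma_j)^2\le4C^2d.$$

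*Proof.* The coarse variables are $u_1,\dots,u_d$. For each $i\le d$, introduce *digit variables* $z_{i,\tau}$ for $0\le\tau\le2b^2$, and $y_{i,\tau}$ for $0\le\tau\le\log_2r$. Abbreviate

$$z_i=\sum_\tau2^\tau z_{i,\tau},\qquad y_i=\sum_\tau2^\tau y_{i,\tau}.$$

The parity variables are the $z_{i,0}$. Let $m_0$ be the number of digit variables. Give them width $m_0$, and give the coarse variables width $\sigma_*=2bm_0$. With $U=h\sigma_*$, impose

$$UBz=ru+y. \tag{3}$$

We now make the coefficients small. Let $v$ be the vector of coarse and digit variables. A row of (3) has the form $\sum_j\alpha_jv_j=0$. Write $\alpha_j=\sum_{\tau<L}2^\tau\alpha_{j\tau}$, with $\alpha_{j\tau}\in\{-1,0,1\}$ and $L=b^{O(1)}$. Put $S_\tau=\sum_j\alpha_{j\tau}v_j$. Using new carry variables, replace the row by

$$S_\tau+c_\tau-2c_{\tau+1}=0\quad(0\le\tau<L),\qquad c_0=c_L=0.$$

Summing with weights $2^\tau$ recovers the row. Conversely, if the row holds, then

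$$c_\tau=\sum_{\tau'<\tau}2^{\tau'-\tau}S_{\tau'}=-\sum_{\tau'\ge\tau}2^{\tau'-\tau}S_{\tau'}$$

solves these equations. The second expression shows that $c_\tau$ is an integer, and the first shows that $|c_\tau|\le\|v\|_1$.

Next, introduce a variable for each partial sum of each $S_\tau$, so that every equation has the required form. These variables are also bounded by $\|v\|_1$. If there are $m_1$ carry and partial-sum variables in total, give each of them width $m_1(dU+m_0)$.

(i) Let $Bz$ be a shortest nonzero vector. Some $z_i$ is odd, since otherwise $Bz/2$ would be a shorter lattice vector. Cramer's rule and Hadamard's inequality give $|z_i|\le(\sqrt d\,2^b)^d\le2^{2b^2}$.

Obtain $u$ by rounding each coordinate of $UBz/r$ toward zero, and define $y$ by (3). Then $\|u\|_2\le U$ and $|y_i|<r$. Write $z$ and $y$ with digits in $\{-1,0,1\}$, so that $\|v\|_1\le dU+m_0$. The coarse, digit, and remaining variables contribute at most $h^2$, $1$, and $1$ to the sum, respectively.

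(ii) The hypotheses give $\|u\|_2\le2C\sqrt d\,\sigma_*$. They also bound every digit by $2bm_0=\sigma_*$, so $|y_i|\le2r\sigma_*$. By (3),

$$\|Bz\|_2\le\frac{(2C+2)\sqrt d\,\sigma_*r}{U}\le\frac{4C\sqrt d}{h}\,r\le\gamma r.$$

Thus $z=0$, and each $z_{i,0}\equiv z_i\pmod2$ is even. □

We now construct $G$ in four steps. Fix $\varepsilon\in(0,1/2)$, and put

$$Q=20b\max_j\sigma_j,\qquad R=2b\cdot8^{C(h^2+2)},\qquad g=\lceil2/\varepsilon\rceil.$$

Since $h^2=O(\ln d)$, both $Q$ and $R$ are $b^{O(1)}$.

**Step 1: a cell.** Take $Rd$ copies of the system of Lemma 2, on disjoint variables, and read them modulo $Q$. For each $i\le d$, assign the $i$-th parity variable to $R$ of the copies. Write $z^{(c)}$ for the assigned variable of copy $c$. Add variables $f_1,\dots,f_{Rd}$ and equations

$$f_c=f_{c-1}+(Q/2)z^{(c)},\qquad f_0=0.$$

Call $f_{Rd}$ the *flag*, and give it width $1$. The other $f_c$ have no width. Let $K$ be the group of solutions modulo $Q$.

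A *cell* is the following colored graph.

- Each variable $j$ has vertices $(j,a)$ for $a\in\mathbb Z_Q$, with a color specific to $j$.
- Each $(j,a)$ is joined to $(j,a+1)$ by a path whose two inner vertices have the colors "out" and "in", in that order.
- Each equation has one vertex for each satisfying assignment $(a_j)$ of its own variables. This vertex has a color specific to the equation, and is adjacent to the corresponding vertices $(j,a_j)$.

Every $w\in K$ induces a color-preserving automorphism that sends $(j,a)$ to $(j,a+w_j)$.

**Step 2: the base graph.** For a power of four $T$, put $\ell=g\log_2T$ and $J=\frac32\log_2T$. Take $\ell$ cells with disjoint color sets, and $J$ *address vertices*, each with its own color. Number all these colors by consecutive odd integers starting from $3$.

To record the input, append a $1$ to the bit string of $(B,r)$, and add a vertex of color $2i$ for each position $i$ that holds a $1$. Finally, add a vertex of color $1$ adjacent to all others.

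Let $T\ge Q^4$ be the least power of four for which this graph has at most $T^{1/4}$ vertices. The graph has $b^{O(1)}\log T$ vertices, so $T=b^{O(1)}$. All colors are at most $T$.

**Step 3: a block.** Replace each base vertex by a *main class* of $3T$ users, and each base edge by a complete bipartite graph. To the main class of a vertex of color $c$, join completely a private *tag class* of $T+c$ users.

For each set of at least two address vertices, add one *ordinary user*, adjacent to exactly the main classes of that set. Each ordinary user forms a class of size one. There are no links inside a class, and the block has no colors.

**Step 4: the attribute.** The graph $G$ is the disjoint union of $M=2^\ell=T^g$ blocks, indexed by $x\in\{0,1\}^\ell$. In cell $l$ of block $x$, each variable $j$ that has a width carries a dial of that width on its main classes $(j,a)$. The flag has setting $x_lQ/2$, and every other dial has setting $0$. No other user holds the attribute.

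A block has $T^{3/2}-J-1$ ordinary users and at most $7T^{5/4}$ other users. The latter bound leaves room for $2T$ more users per base vertex, which we use in Section 4.4. The block size $k$ and the number of users $n=Mk$ satisfy

$$T^{3/2}\le k<2T^{3/2},\qquad 3k\le T^2\le n^\varepsilon,\qquad n=b^{O(1)}. \tag{4}$$

### 4.3 The Lower Bound

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and rates satisfying (A), $s''>0$, and $p''\ne q''$. There is a deterministic polynomial-time map from GapSVP instances to SAGs with one attribute and components of at most $n^\varepsilon$ users, such that the following hold.*

*(i) For a YES instance, $\mathbb A(G)\ge1-\varepsilon$. Every $t$-list attack has success rate at most $tn^{\varepsilon-1}$, even if it knows $G$ and has unbounded time.*

*(ii) For a NO instance, $\mathbb A(G)\le1/\ln n$. A single attack, which has unbounded time but sees only $G'$ and $G''$, identifies a $1-n^{-\Omega(1)}$ fraction of the users with probability at least $1-1/n$.*

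*Proof.* We may assume that $b$ exceeds any fixed constant and that $d\ge4\ln n$. Indeed, by (4), all other instances have $d=O(\log b)$. They can be decided by the deterministic $2^{O(d)}b^{O(1)}$-time algorithm of [24]. We then replace them by a fixed instance of large dimension with the same answer, whose basis is a multiple of the identity.

**(i)** By the *type* of a noisy block we mean its isomorphism class, including the reported attributes. We first show that its law is nearly the same for all blocks.

All blocks have the same link graph. The link noise is independent of the attribute noise and is invariant under automorphisms of this graph. Permuting the users inside a class is such an automorphism. Therefore the type can be generated from the vector of reported counts, one per class, by a random procedure that does not depend on the block.

The output law of this procedure does not change if we translate the counts of a cell by any $w\in K$. Such a translation adds $w_j$ to the setting of each dial $j$. It preserves the joint law of the counts outside the dials. We may thus translate each cell by an independent random element of $K$, with any distribution we choose.

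Let $\Delta$ be the solution in Lemma 2(i), and choose a parity variable that is odd in $\Delta$. In each of the $R$ copies assigned to that variable, use the solution $a_c\Delta$, where the $a_c\in\mathbb Z_Q$ are independent and uniform. In the other copies, use zero. This extends uniquely to an element of $K$, whose flag coordinate is $(Q/2)\sum_ca_c$.

For one of these $R$ copies, let $\mu_0$ and $\mu_1$ be the laws of its translated dial counts given that $a_c$ is even and odd, respectively. For large $b$ we have $C(h^2+2)\le Q$. By Lemma 1(i), the settings $a\Delta$ and $(a+1)\Delta$ give product laws with $\mathrm{BC}\ge e^{-C(h^2+2)}$. Averaging over even $a$ yields

$$\mathrm{TV}(\mu_0,\mu_1)\le\bigl(1-e^{-2C(h^2+2)}\bigr)^{1/2}.$$

Let $\mathcal D_\beta$ be the joint law of the translated counts of the flag and these $R$ copies, when the cell carries the bit $\beta$. The remaining counts are independent of these, and their law does not depend on $\beta$. The translated flag has setting $(Q/2)(\beta+\sum_ca_c)$. Expanding over the parities of the $a_c$ gives

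$$\mathcal D_0-\mathcal D_1=(P_0-P_{Q/2})\otimes\Bigl(\frac{\mu_0-\mu_1}2\Bigr)^{\otimes R},$$

where $P_0$ and $P_{Q/2}$ refer to the flag dial. Taking $\ell_1$ norms,

$$\mathrm{TV}(\mathcal D_0,\mathcal D_1)\le\mathrm{TV}(\mu_0,\mu_1)^R\le\exp\bigl(-\tfrac R2e^{-2C(h^2+2)}\bigr)\le e^{-b}.$$

The $M$ block types are independent. Their joint law is therefore within $\eta=M\ell e^{-b}$ of an i.i.d. law. For large $b$, we have $\eta\le1/(4M)$.

Let $x(i)$ be the index of the block that contains $\phi(i)$. The pair $(G',x(\cdot))$ can be generated by taking a representative of each block's type and relabeling all users uniformly. If the types were i.i.d., the law of this pair would be invariant under permutations of the block indices. Then $x(i)$ would be uniform and independent of $G'$.

A list of $t$ users meets at most $t$ blocks. By (4), every $t$-list attack thus has success rate at most

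$$t/M+\eta\le2t/M\le tn^{\varepsilon-1}.$$

It remains to bound the entropy. The law of $(G',x(i))$ is within $2\eta$ of the product of the law of $G'$ with the uniform law $\mathcal U$ on block indices. So the posterior $P$ of $x(i)$ satisfies $\mathbb E\|P-\mathcal U\|_1\le4\eta$. The inequality $\ln y\le y-1$ gives

$$\ln M-H(P)\le M\|P-\mathcal U\|_2^2\le M\|P-\mathcal U\|_1.$$

Consequently, again by (4),

$$H(\phi(i)\mid G')\ge H(x(i)\mid G')\ge\ln M-1\ge(1-\varepsilon)\ln n.$$

**(ii)** The attack is Algorithm 1. It can determine $T$ from $n$, since $T^{g+3/2}\le n<2T^{g+3/2}$.

**Algorithm 1: An attack with unbounded time**

```
for each of G' and G'' do
    recover the classes, the deleted links, and the colors;
    read (B, r) from the even colors;
    decode the bit of every cell, giving each block its index x;
    label each ordinary user by x and its set of address vertices;
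match ordinary users with equal labels, and the others arbitrarily;
```

*Recovering the structure.* Users in the same class have equal neighborhoods in $G$. For users in different classes, the neighborhoods differ in at least $T$ users. Indeed, a main class is the only class adjacent to its tag class, and any two classes that are not main are adjacent to different sets of main classes.

In a noisy copy with link rate $s>0$, let $\xi_{uy}$ indicate an observed link. For distinct users $u,v$, put

$$X_{uv}=\sum_{y\ne u,v}\Bigl(\frac{\xi_{uy}+\xi_{vy}}s-\frac{2\xi_{uy}\xi_{vy}}{s^2}\Bigr).$$

Its mean is $0$ if $u,v$ share a class, and at least $T-2$ otherwise. The summands are independent and bounded by a constant, and at most $2k$ of them can be nonzero. By Hoeffding's inequality, comparing $X_{uv}$ with $T/2$ errs with probability $e^{-\Omega(T^2/k)}=e^{-\Omega(\sqrt T)}$.

Two adjacent classes lose all their mutual links with probability at most $(1-s)^T$. So, except with probability $n^2e^{-\Omega(\sqrt T)}$, we recover all classes and all links. The class sizes then reveal the main classes, the tags, the ordinary users, and the colors. The blocks are the connected components. Having read $(B,r)$, the attack knows the meaning of every color.

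*Decoding a cell.* The "out" and "in" vertices reveal the cyclic order of the classes of each variable. Number these classes from an arbitrary origin. Class $(j,a)$ then receives the number $a+o_j$, for an unknown vector $o$.

For each equation $\Lambda(w)=0$, choose one of its vertices and evaluate $\Lambda$ on the numbers of its neighbors. The result is $\Lambda(o)$. Moreover, Lemma 1(ii) gives, for each dial, a reading

$$\hat\theta_j\equiv o_j+\theta_j+e_j\pmod Q,\qquad e_j\in\mathbb Z,\quad|e_j|\le\sigma_j\zeta_j. \tag{5}$$

Here $\theta_j=\beta Q/2$ for the flag, where $\beta$ is the bit of the cell, and $\theta_j=0$ otherwise.

Call an integer vector $e$ *typical* if $|e_j|\le b\sigma_j$ for every dial, and $\sum_{j\text{ coarse}}(e_j/\sigma_j)^2\le C^2d$ in every copy. The $\zeta_j$ are independent and do not depend on the chosen origins. Markov's inequality gives

$$\Pr(\zeta_j>b)\le2e^{-2b^2/C^2}\le e^{-d},\qquad\Pr\Bigl(\sum_{j\text{ coarse}}\zeta_j^2>C^2d\Bigr)\le2^de^{-2d}\le e^{-d}.$$

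There are at most $4n$ such events in the two graphs, and $e^{-d}\le n^{-4}$. Thus, with probability at least $1-1/n$, both structures are recovered and all error vectors are typical.

The attack searches for any triple $(\tilde o,\tilde\beta,\tilde e)$ that satisfies (5), has $\tilde e$ typical, and has $\Lambda(\tilde o)=\Lambda(o)$ for every equation. The true triple is one such choice. We claim that every choice has $\tilde\beta=\beta$.

The difference $w=\tilde o-o$ lies in $K$. On each copy it is congruent to the integer vector $e-\tilde e$. Every equation of that copy takes on $e-\tilde e$ a value that is divisible by $Q$ and has absolute value at most $8b\max_j\sigma_j<Q$. Hence $e-\tilde e$ is an integer solution.

This solution satisfies the hypotheses of Lemma 2(ii), so its parity variables are even. It follows that the flag coordinate of $w$ is zero. At the flag, (5) now says that $(\beta-\tilde\beta)Q/2$ is congruent to an integer of absolute value at most $2b<Q/2$. Therefore $\tilde\beta=\beta$.

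*Counting.* All ordinary users are matched correctly. They form a fraction at least $1-7T^{-1/4}=1-n^{-\Omega(1)}$ of the users. Fano's inequality, averaged over the users, gives

$$\mathbb A(G)\le\frac{\ln2}{\ln n}+7T^{-1/4}+\frac1n\le\frac1{\ln n}$$

for large $b$. □

### 4.4 Extension: Graphs without Attributes

Link deletion can take the place of attribute noise.

**Theorem 3.** *If (S) holds and $s''>0$, the conclusions of Theorem 2 hold for graphs with no attributes.*

*Proof.* Perform the construction for the attribute rates $(p',q')=(s',0)$ and $(p'',q'')=(s'',0)$. Then remove the attribute, and attach a private leaf to each former holder. Say that a user reports the attribute if the link to its leaf survives. This reproduces the stated attribute rates.

Every block receives the same number of leaves, at most $2T$ per base vertex, so (4) still holds. The type of a noisy block is a fixed function of its type in the attributed model: attach a leaf to each reporting user, and add isolated users to reach size $k$. Thus the proof of (i) applies.

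For (ii), every user who is not a leaf has at least $T$ neighbors. Except with probability $ne^{-\Omega(T)}$, the leaves are therefore exactly the users of observed degree at most one. The attack marks their neighbors as reporting the attribute, deletes the leaves, and proceeds as before. The total failure probability remains below $1/n$. □

**Corollary 1.** *Fix nondegenerate rates and $\varepsilon\in(0,1/2)$. Unless GapSVP is in BPP, no randomized polynomial-time algorithm estimates $\mathbb A(G)$ within $1/2-\varepsilon$, with probability at least $2/3$, on every SAG with at most one attribute.*

*Proof.* By (1), we may take $G''$ to be noiseless. Apply Theorem 2 or 3, with $n$ large enough that $1/\ln n<\varepsilon$. An accurate estimate is at least $1/2$ on YES instances and below $1/2$ on NO instances. □

### 4.5 Discussion

The constant answer $1/2$ has error at most $1/2$, so the error bound in Corollary 1 is optimal. There is also a barrier to weakening its assumption.

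**Theorem 4.** *Fix any rates. Given $G$, a rational $\alpha\in[0,1]$, and an integer $D\ge1$ in unary, distinguishing $\mathbb A(G)\ge\alpha+1/D$ from $\mathbb A(G)\le\alpha-1/D$ is in SZK.*

*Proof.* Given two sampling circuits whose output entropies differ by at least one bit, deciding which entropy is larger is in SZK [13].

Let $X$ consist of $3D$ independent copies of $(\phi(1),G')$. Let $Y$ consist of $3D$ independent copies of $G'$ and $m$ uniform bits, where $|m-3D\alpha\log_2n|\le1$. By (1), the difference $H(X)-H(Y)$, in bits, is within $1$ of $3D(\mathbb A(G)-\alpha)\log_2n$. It is therefore at least $2$ in the first case and at most $-2$ in the second.

Polynomial-size circuits sample $X$ and $Y$ with total variation error exponentially small in their output lengths. This changes each entropy by less than $1/2$. □

Since $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ [25], [26], this problem is not NP-hard under many-one reductions unless the polynomial hierarchy collapses [27]. Likewise, a version of Theorem 2 with $\gamma=o(\sqrt{d/\ln d})$ would place that lattice problem in coAM, improving the theorem of Goldreich and Goldwasser [18].

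The construction also shows, unconditionally, that separate analyses of structure and attributes can miss almost the entire loss. In Theorem 2, all blocks have the same links, so the links alone leave anonymity at least $1-\varepsilon$. By (2), the single attribute alone leaves anonymity at least $1-(1+\ln2)/\ln n$. On NO instances, the two together leave at most $1/\ln n$.

## 5 De-anonymization

### 5.1 A Lower Bound for Efficient Attacks

One might hope to improve De-SAG until it succeeds on every graph with little anonymity. Even a far weaker guarantee would solve GapSVP.

**Theorem 5.** *Fix nondegenerate rates, $\varepsilon\in(0,1)$, and a polynomial-time computable list size $1\le t(n)\le n^{1-\varepsilon}$. Suppose that a randomized polynomial-time $t$-list attack, given $G$, $G'$, and $G''$, has success rate at least $tn^{\varepsilon-1}$ on every sufficiently large SAG with at most one attribute and $\mathbb A(G)\le1/\ln n$. Then GapSVP is in BPP.*

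*Proof.* The attack knows $G$, so we may regard $G''$ as part of its internal randomness. Construct $G$ by Theorem 2 or 3, with parameter $\varepsilon/2$ and noiseless auxiliary rates.

The success rate is at most $tn^{\varepsilon/2-1}$ on YES instances. By hypothesis, it is at least $tn^{\varepsilon-1}$ on NO instances. For large $n$, the gap exceeds $1/n$.

We can sample $(\phi,G',G'')$ ourselves, run the attack, and compute the fraction of correct lists. By Hoeffding's inequality, $O(n^2)$ independent trials distinguish the two cases with probability at least $2/3$. □

### 5.2 Discussion

Theorem 5 covers both versions of De-SAG, with any efficient attribute similarity and any efficient structural matching step.

A constant number of seeds, such as the 50 used in [1], does not change the conclusion. Suppose that $z$ seed users are chosen as a function of $G$, and reveal the true mapping on every block that contains one. The proof of Theorem 2(i) applies to the remaining blocks. It bounds the success rate by $z/M+t/(M-z)+\eta$, which is $O(t/M)$ for constant $z$.

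## 6 Conclusion and Future Work

We studied how far the anonymity analysis and the attack of Ji et al. extend to arbitrary SAG data. Anonymity is easy to estimate from attributes alone, however they are correlated, and it reduces to graph isomorphism when there is no effective noise. For all other fixed rates, distinguishing almost no anonymity from almost full anonymity is at least as hard as GapSVP with factor $\sqrt{d/\ln d}$. The same holds for beating random guessing by a polynomial factor on all graphs with almost no anonymity.

These are worst-case results. The hard graphs are artificial and the reduction has large polynomial size, so the results do not contradict the experiments in [1]. Three questions remain. First, does the lower bound hold for graphs of bounded degree? Second, which checkable properties of real social graphs make anonymity easy to estimate? Third, is estimating anonymity as hard as approximating the entropy of low-degree polynomial maps [14]?

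## References

[1] S. Ji, T. Wang, J. Chen, W. Li, P. Mittal, and R. Beyah, *De-SAG: On the De-anonymization of Structure-Attribute Graph Data*, IEEE Transactions on Dependable and Secure Computing, 2019.

[2] O. Regev, *On Lattices, Learning with Errors, Random Linear Codes, and Cryptography*, J. ACM, 2009.

[3] A. Narayanan and V. Shmatikov, *De-anonymizing Social Networks*, S&P 2009.

[4] J. Ding, H. Du, and Z. Li, *Low-Degree Hardness of Detection for Correlated Erdős–Rényi Graphs*, arXiv:2311.15931.

[5] Z. Li, *Algorithmic Contiguity from Low-Degree Conjecture and Its Consequences in Correlated Random Graphs*, 2025.

[6] S. Nilizadeh, A. Kapadia, and Y.-Y. Ahn, *Community-enhanced De-anonymization of Online Social Networks*, CCS 2014.

[7] D. Cullina, P. Mittal, and N. Kiyavash, *Fundamental Limits of Database Alignment*, ISIT 2018.

[8] N. Zhang, W. Wang, and L. Wang, *Attributed Graph Alignment*, arXiv:2102.00665.

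[9] D. Huang, C. Tian, and P. Yang, *Attributed Network Alignment: Statistical Limits and Efficient Algorithm*, arXiv:2604.04365.

[10] H. Du, *Optimal Recovery of Correlated Erdős–Rényi Graphs*, arXiv:2502.12077.

[11] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou, *Hardness of Robust Graph Isomorphism, Lasserre Gaps, and Asymmetry of Random Graphs*, SODA 2014.

[12] V. Arvind, J. Köbler, S. Kuhnert, and Y. Vasudev, *Approximate Graph Isomorphism*, MFCS 2012.

[13] O. Goldreich and S. Vadhan, *Comparing Entropies in Statistical Zero Knowledge with Applications to the Structure of SZK*, CCC 1999.

[14] Z. Dvir, D. Gutfreund, G. Rothblum, and S. Vadhan, *On Approximating the Entropy of Polynomial Mappings*, ICS 2011.

[15] K.-M. Chung, D. Dadush, F.-H. Liu, and C. Peikert, *On the Lattice Smoothing Parameter Problem*, CCC 2013.

[16] J.-Y. Cai, M. Fürer, and N. Immerman, *An Optimal Lower Bound on the Number of Variables for Graph Identification*, Combinatorica, 1992.

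[17] J. Torán, *On the Hardness of Graph Isomorphism*, SIAM J. Comput., 2004.

[18] O. Goldreich and S. Goldwasser, *On the Limits of Nonapproximability of Lattice Problems*, J. Comput. Syst. Sci., 2000.

[19] O. Goldreich, D. Micciancio, S. Safra, and J.-P. Seifert, *Approximating Shortest Lattice Vectors Is Not Harder than Approximating Closest Lattice Vectors*, Inf. Process. Lett., 1999.

[20] D. Micciancio and S. Vadhan, *Statistical Zero-Knowledge Proofs with Efficient Provers: Lattice Problems and More*, CRYPTO 2003.

[21] A. Sahai and S. Vadhan, *A Complete Problem for Statistical Zero Knowledge*, J. ACM, 2003.

[22] C. Peikert, V. Vaikuntanathan, and B. Waters, *A Framework for Efficient and Composable Oblivious Transfer*, CRYPTO 2008.

[23] L. Babai, *Graph Isomorphism in Quasipolynomial Time*, STOC 2016.

[24] D. Micciancio and P. Voulgaris, *A Deterministic Single Exponential Time Algorithm for Most Lattice Problems Based on Voronoi Cell Computations*, STOC 2010.

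[25] L. Fortnow, *The Complexity of Perfect Zero-Knowledge*, STOC 1987.

[26] W. Aiello and J. Håstad, *Statistical Zero-Knowledge Languages Can Be Recognized in Two Rounds*, J. Comput. Syst. Sci., 1991.

[27] R. Boppana, J. Håstad, and S. Zachos, *Does co-NP Have Short Interactive Proofs?*, Inf. Process. Lett., 1987.
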